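\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cl}{Claim}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\title{\bfseries Learning Arbitrary Correlated Probit Models from Triples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning a \emph{correlated probit} model on $n$ items from comparisons of at most three items, so as to predict every choice probability in every subset within $\epsilon$. The existing finite-sample guarantee for this model requires all orderings of each triple to have non-negligible probability. We show that polynomially many comparisons and polynomial time suffice with no assumption on the mean or the covariance. We then determine the minimax sample complexity, up to logarithmic factors, for $\epsilon\le n^{-3/2}/\mathrm{polylog}(n)$. It is $\tilde\Theta(n^6/\epsilon^2)$ when only the winner is observed, and $\tilde\Theta(n^4/\epsilon^2)$ when the triple is ranked. The two kinds of feedback thus differ by a factor $n^2$, although their exact probabilities determine each other. With winner feedback on subsets of any size, we show that $\tilde\Omega(n^3/\epsilon^2)$ plays are still needed in this regime. The result for rankings rests on a Gaussian comparison inequality that is free of condition numbers.
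\end{abstract}

\section{Introduction}

We determine how many three-way comparisons it takes to learn a Gaussian choice model to high accuracy when nothing else is known about it. In each round the learner shows a small subset of $n$ items to a fresh user, whose utilities are drawn from an unknown $\cN(\mu,\Sigma)$. At the end it must predict the probability that $i$ is chosen from $S$, for all $i\in S\subseteq[n]$.

This task is understood at two extremes. For the multinomial logit model, whose noise is independent, $O(n\epsilon^{-2}\log n)$ duels suffice \citep{C26}. For general random utility models (RUMs), subsets of size $\Theta(\sqrt n)$ are necessary, even with unlimited samples \citep{C24}. The probit is the classical model of correlated utilities between these extremes.

\citet{CDFM} asked what data, and how many samples, are needed to learn it. They proved that triples identify a non-degenerate probit, and estimated its normalized parameters from $\tilde O(n^2\epsilon^{-2})\,\mathrm{poly}(1/\gamma)$ samples. Here $\gamma$ is an \emph{observability} parameter, a lower bound on the probability of each ordering of each triple. A single item that is almost always preferred to another makes $\gamma$ arbitrarily small. This happens, for example, when one product is offered at two prices. Whether any number of triples depending only on $n$ and the accuracy suffices for all probit models was, to our knowledge, open.

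Our starting point is an idea that \citet{GS22} used for best-item identification. When two items are played against a third, the win probability of the third shows whether the two share their noise. They apply this test to all triples, and flag the items that need no further attention. We use every item as such an \emph{anchor}, and treat the test as a measurement of correlation. The triples through an anchor turn out to control its win probability in every subset, even when they say little about $\Sigma$. A second feature of their block model drives our lower bound: an item is invisible in the presence of a better item from its block. Our contributions are as follows.

(1) We show that the parameters of an arbitrary probit cannot be learned from triples (Sec.~\ref{sec:imp}), but that all its choice probabilities can, in polynomial time (Thm.~\ref{thm:poly}).

(2) With winner feedback we give an algorithm that makes $\tilde O(n^6/\epsilon^2)$ plays (Thm.~\ref{thm:ub}).

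(3) For $\epsilon\le n^{-3/2}/\mathrm{polylog}(n)$, we prove that every adaptive learner playing subsets of size at most $k$ needs $\tilde\Omega(n^6/(k^3\epsilon^2))$ plays (Thm.~\ref{thm:lb}). Thus (2) is tight for each constant $k\ge3$.

(4) In the same regime, we show that the sample complexity with ranked triples is $\tilde\Theta(n^4/\epsilon^2)$ (Sec.~\ref{sec:rank}).

The upper bounds hold for all $\epsilon$, but for larger $\epsilon$ our lower bounds do not match them. The sample-optimal algorithms use exhaustive search, and the polynomial-time algorithm makes about $n$ times as many plays as (2).

\medskip\noindent{\bf Related Works.}
The closest work is that of \citet{CDFM}. The recovery of thresholds and correlations from exact pair and triple probabilities appears there, and our comparison lemmas replace it with bounds that survive degeneracy. Their loss is on parameters and their class is restricted, so our lower bounds do not conflict with their rate. We take the learning objective from \citet{C24,C26}.

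Our first comparison lemma is a direct use of the classical method of \citet{Pl54} and \citet{Sl62}. The second also uses the normal-cone argument of \citet{Na03}. Other high-dimensional Gaussian comparisons \citep{CCK15,LM26} are expressed through the distance between covariance matrices, which our learner cannot control. The fit-test-and-halve schedule of our algorithm comes from collaborative PAC learning \citep{BHPQ17}, and its test is a standard unbiased estimate of a squared distance.

\section{Preliminaries}

{\bf Notations.} We write $[n]=\{1,\dots,n\}$ and assume $n\ge3$. The standard normal density and distribution function are $\phi$ and $\Phi$. Their bivariate versions with correlation $\rho$ are $\phi_2(\cdot,\cdot;\rho)$ and $\Phi_2(\cdot,\cdot;\rho)$. The letters $c,C$ denote positive absolute constants that may change from line to line. Tildes hide factors polylogarithmic in $n/(\epsilon\delta)$.

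\subsection{Probit Models Seen from an Anchor}

A probit model $M=(\mu,\Sigma)$ ranks the items by $X\sim\cN(\mu,\Sigma)$, with ties broken uniformly. The probability that $i$ comes first in $S$ is $P_M(i|S)$.

{\bf Threshold systems.} A threshold system $(z,R)$ consists of a vector $z\in\R^{n-1}$ and a positive definite correlation matrix $R$. For $Z\sim\cN(0,R)$ and a set $A$ of indices, put
\[
\Psi_A(z,R)=\Pr(Z_j\le z_j\ \ \forall j\in A),\qquad p_j=\Pr(Z_j>z_j).
\]
Each pair $j<l$ has four \emph{cells}, one for each sign pattern of $(Z_j-z_j,Z_l-z_l)$. We write $Q_\sigma$ for the probability of cell $\sigma$. A system has at most $2n^2$ cells.

{\bf Anchors.} Let $\Sigma$ be positive definite and fix an item $i$. For $j\ne i$ put $d_{ij}^2=\Var(X_j-X_i)$, and define
\[
z^i_j=\frac{\mu_i-\mu_j}{d_{ij}},\qquad R^i_{jl}=\frac{\Cov(X_j-X_i,X_l-X_i)}{d_{ij}d_{il}}.
\]
Then $P_M(i|S)=\Psi_{S\setminus\{i\}}(z^i,R^i)$. We call $i$ the anchor of this system and denote its set of cells by $\cC_i$. A cell in $\cC_i$ specifies which of two given items beat $i$. Its probability under $M$ is $Q_\sigma(M)$.

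{\bf Plackett's identity.} Let $Y$ be Gaussian with positive definite covariance $\Gamma$, and let $f_{jl}$ be the density of $(Y_j,Y_l)$. Treating $\Gamma_{jl}=\Gamma_{lj}$ as one variable, \citet{Pl54} showed that for $j\ne l$,
\begin{equation}\label{eq:pl}
\frac{\partial}{\partial\Gamma_{jl}}\Pr(Y\le y)=f_{jl}(y_j,y_l)\,\Pr(Y_a\le y_a\ \forall a\ne j,l\mid Y_j=y_j,\,Y_l=y_l).
\end{equation}

\section{Problem Setting}

In each round the learner adaptively plays a subset of at most $k$ items, and an independent $X$ is drawn. Under \emph{winner feedback} the learner sees the first item of the subset. Under \emph{ranking feedback} it sees the order of the subset. Unless stated otherwise, $k=3$.

\subsection{Correctness and Sample Complexity}

Let $\epsilon,\delta\in(0,1/2]$. A learner is $(\epsilon,\delta)$-PAC if, for every probit model $M$, with probability at least $1-\delta$ it outputs a predictor $\hat P$ such that
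\[
|\hat P(i|S)-P_M(i|S)|\le\epsilon\qquad\text{for all } i\in S\subseteq[n].
\]
Its sample complexity is the largest number of plays that it makes.

It is enough to consider positive definite $\Sigma$. Indeed, as $\lambda\downarrow0$, the law of the ranking under $(\mu,\Sigma+\lambda I)$ converges to its law under $(\mu,\Sigma)$. For a bounded number of plays the law of the transcript then converges in total variation, and the PAC guarantee passes to the limit.

\section{Impossibility Result: Learning the Parameters}\label{sec:imp}

Duels do not suffice for our task. With zero means, three independent standard utilities and the model in which $X_2=X_3$ is independent of $X_1$ both make every duel fair. Yet item $1$ wins the triple with probability $1/3$ in the first model and $1/2$ in the second \citep{GS22}. The next lemma shows that, even with triples, one cannot proceed by estimating $\Sigma$.

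\begin{lem}\label{lem:imp}
For every $T$ there are two probit models on four items, with $\mathrm{Corr}(X_1-X_2,X_3-X_4)$ equal to $1$ and $-1$ respectively, under which the transcripts of any learner playing $T$ ranked triples are within $0.01$ in total variation.
\end{lem}
\begin{proof}
Take $X=(\Lambda+g,\Lambda-g,\pm g,\mp g)$ with $g\sim\cN(0,1)$. A triple contains exactly one of the pairs $\{1,2\}$ and $\{3,4\}$, and the order of this pair is a fair coin in both models. If $|g|<\Lambda/2$, items $1,2$ precede items $3,4$. Now take $\Lambda$ large.
\end{proof}

\section{Learning from Winner Feedback}

\subsection{Algorithm: Sample Complexity Bound}\label{sec:ub}

A \emph{probe} of a cell $\sigma$ returns an unbiased estimate $Y_\sigma$ of $Q_\sigma$, using fresh plays. For anchor $i$ and pair $j,l$, play $\{i,j\}$, $\{i,l\}$ and $\{i,j,l\}$, and let $I_j,I_l,I_{jl}$ indicate that $i$ wins. The four cells are estimated by
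\[
I_{jl},\qquad I_j-I_{jl},\qquad I_l-I_{jl},\qquad 1-I_j-I_l+I_{jl}.
\]
For use in Sec.~\ref{sec:rank}, we allow weights $w_\sigma$ that satisfy, for the true model $M$,
\begin{equation}\label{eq:w}
w_\sigma\ge n^{-2},\qquad Q_\sigma(M)\le2w_\sigma,\qquad \Var Y_\sigma\le2w_\sigma,\qquad |Y_\sigma-Q_\sigma(M)|\le2.
\end{equation}
Under winner feedback we take $w_\sigma=1$. The error of a model $M'$ at anchor $i$ is
\[
D_i(M')^2=\sum_{\sigma\in\cC_i}\frac{(Q_\sigma(M')-Q_\sigma(M))^2}{w_\sigma}.
\]

{\bf Main ideas:} (1) A model with small $D_i$ predicts the win probability of $i$ in every subset.

(2) There are about $n^3$ cells but only about $n^2$ parameters. One model fitted to many anchors is therefore more accurate, on average, than separate estimates.

(3) The error of the fit may be concentrated on some anchors. Testing an anchor is cheaper than learning it by a factor $n$, so we can afford to find these anchors and fit them again.

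\begin{algorithm}[h]
\caption{Anchor-Fit}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} weights $w$, tolerance $\eta\in(0,1)$, confidence $\delta$.
\STATE {\bf Initialize:} $U\gets[n]$. Let $\cM$ be the family of Lem.~\ref{lem:cover} for $\xi=\eta/(20n^2)$, and $H\gets\log(2n|\cM|/\delta)$.
\STATE Delete from $\cM$ every $M'$ with $Q_\sigma(M')>3w_\sigma$ for some $\sigma$.
\FOR{$\lfloor\log_2n\rfloor+1$ phases, while $U\neq\emptyset$}
\STATE Probe each cell of each $i\in U$ exactly $t=\lceil400H/(|U|\eta^2)\rceil$ times. Call the averages $\bar Y_\sigma$.
\STATE Choose $\hat M\in\cM$ minimizing $\sum_{i\in U}\sum_{\sigma\in\cC_i}(\bar Y_\sigma-Q_\sigma(\hat M))^2/w_\sigma$.
\FOR{$i\in U$}
\STATE With $Y'_\sigma,Y''_\sigma$ two fresh averages of $s=\lceil Cn/\eta^2\rceil$ probes each, compute
\[ T_i=\sum_{\sigma\in\cC_i}(Y'_\sigma-Q_\sigma(\hat M))(Y''_\sigma-Q_\sigma(\hat M))/w_\sigma. \]
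\STATE If the median of $\lceil C\log(n/\delta)\rceil$ independent copies of $T_i$ is at most $\eta^2/2$, set $M_i\gets\hat M$ and remove $i$ from $U$.
\ENDFOR
\ENDFOR
\STATE {\bf Output:} $\hat P(i|S)=P_{M_i}(i|S)$ (arbitrary if $\cM$ is empty or $M_i$ is unset).
\end{algorithmic}
\end{algorithm}

\begin{thm}[Correctness and Sample Complexity]\label{thm:ub}
Under winner feedback, Alg.~\ref{alg} with $w_\sigma=1$ and $\eta=\epsilon/(4n)$ is $(\epsilon,\delta)$-PAC with sample complexity $O\big(n^6\epsilon^{-2}\log n\,\log\frac n{\epsilon\delta}\big)$.
\end{thm}

\begin{rem}[Other forms of output]
To output a single probit model, run the algorithm with accuracy $\epsilon/2$ and choose any model within $\epsilon/2$ of all the predictions. To obtain total variation error $\epsilon$ on every subset, replace $\epsilon$ by $\epsilon/n$.
\end{rem}

\begin{proof}[Proof of Thm.~\ref{thm:ub}]
The three ideas correspond to three lemmas, proved in Appendix~\ref{app:ub}.
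\begin{lem}[From triples to subsets]\label{lem:l1}
For two threshold systems with cell probabilities $Q,Q'$, and every $A$,
\[
|\Psi_A(z,R)-\Psi_A(z',R')|\le\tfrac52\|Q-Q'\|_1\le4n\|Q-Q'\|_2.
\]
\end{lem}
\begin{lem}[A small cover]\label{lem:cover}
For $\xi\in(0,1)$ there is a family $\cM$ of positive definite probit models, with $\log|\cM|\le Cn^2\log(n/\xi)$, such that every positive definite $M$ has some $M^\circ\in\cM$ with $\max_\sigma|Q_\sigma(M)-Q_\sigma(M^\circ)|\le\xi$.
\end{lem}
\begin{lem}[Every anchor is fitted]\label{lem:fit}
Alg.~\ref{alg} makes $O\big(n^4\eta^{-2}\log n\,\log\frac n{\eta\delta}\big)$ probes. If \eqref{eq:w} holds, then with probability at least $1-\delta$ it sets every $M_i$, and $D_i(M_i)\le\eta$ for all $i$.
\end{lem}
By Lem.~\ref{lem:l1} and Lem.~\ref{lem:fit}, each prediction has error at most $4n\eta=\epsilon$. Each probe costs three plays.
\end{proof}

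Dropping ideas (2) and (3) leaves one convex feasibility problem for each anchor. This gives the following result, also proved in Appendix~\ref{app:ub}.

\begin{thm}[Polynomial time]\label{thm:poly}
Under winner feedback there is a non-adaptive $(\epsilon,\delta)$-PAC learner that makes $O(n^7\epsilon^{-2}\log(n/\delta))$ plays and runs in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$. It outputs one threshold system for each anchor, from which any prediction can be estimated by simulation in polynomial time.
\end{thm}

\subsection{Winner Feedback: Lower Bound}\label{sec:lb}

For a sufficiently small absolute constant $c_0$, define
\[
B=\frac{c_0}{\epsilon\log^3(n/\epsilon)},\qquad V=\min\{B^2,\ B\sqrt n,\ n^2\}.
\]
If $\epsilon\le cn^{-3/2}\log^{-3}n$, then $B\ge n^{3/2}$ and $V=n^2$.

\begin{thm}[Performance limit]\label{thm:lb}
Let $B\ge1$. Every $(\epsilon,1/3)$-PAC learner with winner feedback on subsets of size at most $k$ has sample complexity $\Omega\big(Vn^4/(k^4\epsilon^2\log^2n)\big)$. If $B\ge n^{3/2}$, its sample complexity is
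\[
\Omega\Big(\frac{n^6}{k^3\epsilon^2\log^2n}\Big).
\]
\end{thm}

\begin{proof}[Proof sketch]
We ignore logarithms and take $V=n^2$. The items are split into anchors, left items and right items. A common factor favors either the left or the right items, so all three winners of a triple of mixed types are likely. However, a given left item and a given right item \emph{both} beat an anchor with probability only $n^{-2}$.

We hide a sign in the covariance of each anchor with each right item. It changes this small probability by a factor $1\pm\epsilon$, so reading it from the winners of triples takes $n^4/\epsilon^2$ plays. In a suitable large subset, $n^2$ of these changes add up to $\epsilon$. The learner must therefore read most of the $n^2$ signs.

Two devices prevent other subsets from revealing the signs. The right items have a much larger scale than the rest. The anchors form an approximate block in the sense of \citet{GS22}, so only the best anchor in a subset is visible. The full proof is in Appendix~\ref{app:lb}.
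\end{proof}

\section{Learning from Ranking Feedback}\label{sec:rank}

A ranked triple shows directly which cell occurred. A probe is now one play and returns an indicator, so rare cells are estimated with small variance. To benefit from this we need a comparison inequality that weights the cells accordingly.

\subsection{A Weighted Comparison Inequality}

\begin{lem}\label{lem:chi}
For two threshold systems with cell probabilities $Q,Q'$, put
\[
D^2=\sum_\sigma\frac{(Q_\sigma-Q'_\sigma)^2}{Q_\sigma+n^{-2}}.
\]
Then for every $A$ and every $\zeta\in(0,1/2]$,
\[
|\Psi_A(z,R)-\Psi_A(z',R')|\le C\log^3(n/\zeta)\,(D+D^2)+\zeta.
\]
\end{lem}

\begin{proof}[Proof sketch]
The event defining $\Psi_A$ is a polyhedron in Gaussian space, and \eqref{eq:pl} has one term for each face of codimension two. We bound the term of a face using a small cell of the corresponding pair. The probability of this cell is in turn bounded, up to logarithms, by the Gaussian measure of the normal cone at the face. The regions swept out by the normal cones are disjoint. The Cauchy--Schwarz step therefore costs a polylogarithmic factor in place of the factor $n$ in Lem.~\ref{lem:l1}. See Appendix~\ref{app:rank}.
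\end{proof}

\subsection{Performance of Anchor-Fit and Lower Bound}

\begin{thm}\label{thm:rank}
Consider ranking feedback with $k=3$.
\begin{itemize}
\item[(i)] There is an $(\epsilon,\delta)$-PAC learner with sample complexity
$O\big(n^4\epsilon^{-2}\log^7\frac n\epsilon\,\log\frac n{\epsilon\delta}+n^5\log\frac n\delta\big)$.
\item[(ii)] If $B\ge1$, every $(\epsilon,1/3)$-PAC learner has sample complexity $\Omega\big(Vn^2/(\epsilon^2\log^3n)\big)$.
\end{itemize}
In particular, at confidence $2/3$ the sample complexity is $\tilde\Theta(n^4/\epsilon^2)$ for $\epsilon\le cn^{-3/2}\log^{-3}n$.
\end{thm}

\begin{proof}
For (i), as in \citet{GS22}, we begin with a pass over all triples whose cost does not depend on $\epsilon$. Probe every cell $\lceil Cn^2\log(n/\delta)\rceil$ times, and let $w_\sigma$ be the average plus $n^{-2}$. By Bernstein's inequality, with probability at least $1-\delta/2$ all cells satisfy
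\[
\tfrac12(Q_\sigma+n^{-2})\le w_\sigma\le2(Q_\sigma+n^{-2}).
\]
Then \eqref{eq:w} holds. Run Alg.~\ref{alg} with $\eta=c\epsilon/\log^3(n/\epsilon)$ and confidence $\delta/2$. By Lem.~\ref{lem:fit}, the systems of $M$ and $M_i$ at anchor $i$ have $D^2\le2\eta^2$. Lem.~\ref{lem:chi} with $\zeta=\epsilon/2$ bounds the prediction error by $\epsilon$. Part (ii) uses the instances of Thm.~\ref{thm:lb} and is proved in Appendix~\ref{app:rank}.
\end{proof}

\section{Conclusion and Future Work}

Polynomially many triples suffice to learn the choice probabilities of every probit model, although no number of triples suffices to learn the parameters of every model. At high accuracy the cost is $n^6/\epsilon^2$ with winners and $n^4/\epsilon^2$ with rankings, up to logarithms. Asking each user for a second choice thus saves a factor $n^2$ in the worst case.

{\bf Future Works.} We do not know the optimal dependence on $n$ for constant $\epsilon$, or under total variation loss. It is also open whether the optimal rates can be attained in polynomial time, and whether subsets of growing size $k$ can achieve the gain of $k^3$ that Thm.~\ref{thm:lb} allows.

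\appendix
\section*{\centering Supplementary Material}

\section{Proofs for Section \ref{sec:ub}}\label{app:ub}

\subsection{Proof of Lemma \ref{lem:l1}}

Changing the thresholds one at a time gives
\begin{equation}\label{eq:thr}
|\Psi_A(z,R')-\Psi_A(z',R')|\le\sum_j|p_j-p'_j|.
\end{equation}
Let $R_t=(1-t)R+tR'$. By \eqref{eq:pl},
\begin{equation}\label{eq:path}
|\Psi_A(z,R)-\Psi_A(z,R')|\le\int_0^1\sum_{j<l\text{ in }A}q_{jl}(t)\,v_{jl}(t)\,dt.
\end{equation}
Here $v_{jl}(t)=\phi_2(z_j,z_l;(R_t)_{jl})\,|R'_{jl}-R_{jl}|$, and $q_{jl}(t)\in[0,1]$ is the probability under $R_t$ that the other constraints in $A$ hold, given $Z_j=z_j$ and $Z_l=z_l$.

Let $e_{jl}$ be the $\ell_1$ distance between $Q$ and $Q'$ on the four cells of $j,l$. The probability of any union of these cells changes by at most $e_{jl}/2$. Hence
\[
\int_0^1v_{jl}\,dt=|\Phi_2(z_j,z_l;R'_{jl})-\Phi_2(z_j,z_l;R_{jl})|\le\tfrac12e_{jl}+|p_j-p'_j|+|p_l-p'_l|\le\tfrac32e_{jl}.
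\]
Each index belongs to some pair, so $\sum_j|p_j-p'_j|\le\sum_{j<l}e_{jl}$. This proves the first inequality. The second is Cauchy--Schwarz over at most $2n^2$ cells. \qed

\subsection{Proof of Lemma \ref{lem:cover}}

We use the following bound: $s\ge d$ real polynomials of degree at most two in $d$ variables realize at most $(Cs/d)^d$ sign vectors in $\{-,0,+\}^s$ \citep{Wa68,PR93}.

A cell probability is $1$-Lipschitz in each of $\Phi(z^i_j)$, $\Phi(z^i_l)$ and $\arcsin R^i_{jl}$. For the last variable this follows from $\phi_2\le1/(2\pi\sqrt{1-\rho^2})$. So there are two grids of $O(1/\xi)$ points such that comparing every $z^i_j$ with the first, and every $R^i_{jl}$ with the second, determines all cell probabilities within $\xi$.

The sign of $z^i_j-a$ is determined by the signs of $\mu_i-\mu_j$ and $(\mu_i-\mu_j)^2-a^2d_{ij}^2$. With $g=\Cov(X_j-X_i,X_l-X_i)$, the sign of $R^i_{jl}-b$ is determined by those of $g$ and $g^2-b^2d_{ij}^2d_{il}^2$. These are $O(n^3/\xi)$ polynomials of degree at most two in the $O(n^2)$ entries of $(\mu,\Sigma)$. Take one model for each sign vector that a positive definite model realizes. \qed

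\subsection{Proof of Lemma \ref{lem:fit}}

Let $M^\circ$ be given by Lem.~\ref{lem:cover}. It is not deleted, because $Q_\sigma(M^\circ)\le2w_\sigma+\xi\le3w_\sigma$. Also $D_i(M^\circ)^2\le2n^4\xi^2=\eta^2/200$. Condition on the history before a phase.

\begin{cl}
With probability at least $1-\delta/(2n)$, we have $\sum_{i\in U}D_i(\hat M)^2\le|U|\eta^2/8$.
\end{cl}
\begin{proof}
Use the inner product $\langle f,g\rangle=\sum_{i\in U}\sum_{\sigma\in\cC_i}f_\sigma g_\sigma/w_\sigma$, and write $Q,Q^\circ,\hat Q$ for the cell vectors of $M,M^\circ,\hat M$. For $M'\in\cM$ put $f=Q(M')-Q^\circ$, so that $|f_\sigma|\le3w_\sigma$. Then $\langle\bar Y-Q,f\rangle$ is a sum of independent centered terms bounded by $6/t$, with total variance at most $2\|f\|^2/t$. Put $y=\sqrt{H/t}$. By Bernstein's inequality and a union bound, with the stated probability
\[
\langle\bar Y-Q,f\rangle\le2\|f\|y+4y^2\qquad\text{for all }M'\in\cM.
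\]
Let $a=\|\hat Q-Q\|$ and $b=\|Q^\circ-Q\|$. The choice of $\hat M$ gives
\[
a^2\le b^2+2\langle\bar Y-Q,\hat Q-Q^\circ\rangle\le b^2+4(a+b)y+8y^2.
\]
Thus $a^2\le4b^2+40y^2\le(1/50+1/10)|U|\eta^2$.
\end{proof}

\begin{cl}
With probability at least $1-\delta/(2n^2)$, the test for $i$ accepts if $D_i(\hat M)\le\eta/2$ and rejects if $D_i(\hat M)>\eta$.
\end{cl}
\begin{proof}
Write $D_i=D_i(\hat M)$. Independence and \eqref{eq:w} give $\E T_i=D_i^2$ and $\Var T_i\le4D_i^2/s+8n^2/s^2$. In both cases $|D_i^2-\eta^2/2|\ge\max\{D_i^2,\eta^2\}/4$. By Chebyshev's inequality, one copy falls on the wrong side of $\eta^2/2$ with probability at most $1/10$. Hoeffding's inequality gives the claim for the median.
\end{proof}

There are at most $n$ phases, so with probability at least $1-\delta$ both claims hold throughout. Then every accepted anchor has error at most $\eta$. In each phase at least half of $U$ has error at most $\eta/2$ and is removed, so $U$ ends empty. A phase uses
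\[
O\big(n^2|U|(t+s\log(n/\delta))\big)=O\big(n^4\eta^{-2}\log\tfrac n{\eta\delta}\big)
\]
probes, and there are $O(\log n)$ phases. \qed

\subsection{Proof of Theorem \ref{thm:poly}}

Let $\xi=c\epsilon/n^2$, and probe every cell $O(\xi^{-2}\log(n/\delta))$ times. With probability at least $1-\delta$, all averages are within $\xi$ of their means. Fix an anchor with system $(z,R)$. From the averages compute $\hat z_j$ with $|\hat z_j|=O(\sqrt{\log(1/\xi)})$ and $|\Phi(\hat z_j)-\Phi(z_j)|\le3\xi$.

Let $\theta_{jl}$ be the average for the cell in which the anchor beats both $j$ and $l$, and put $f_{jl}(\rho)=\Phi_2(\hat z_j,\hat z_l;\rho)$. Then $|f_{jl}(R_{jl})-\theta_{jl}|\le7\xi$. The function $f_{jl}$ is increasing, and the bound on $\phi_2$ above gives $|f_{jl}(\rho)-f_{jl}(\rho')|\le\sqrt{|\rho-\rho'|}$. By numerical integration on a grid, we can therefore compute in polynomial time a rational interval $I_{jl}$ with
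\[
\{\rho:|f_{jl}(\rho)-\theta_{jl}|\le9\xi\}\subseteq I_{jl}\subseteq\{\rho:|f_{jl}(\rho)-\theta_{jl}|\le10\xi\}.
\]
The positive definite correlation matrices with entries in these intervals form a bounded convex set with a polynomial-time separation oracle. In the off-diagonal coordinates, this set contains the ball of radius $\xi^2/(2n)$ about $(1-\xi^2)R+\xi^2I$. The ellipsoid method \citep{GLS} thus finds a member $\hat R$ in polynomial time.

One cell and the two marginals determine the other three cells. So every cell of $(\hat z,\hat R)$ is within $O(\xi)$ of the truth, and Lem.~\ref{lem:l1} bounds the error by $O(n^2\xi)\le\epsilon$. \qed

\section{Proofs for Section \ref{sec:lb}}\label{app:lb}

\subsection{The Instances}

Let $N$ be the largest power of two not exceeding $n/3$, and $r$ the largest not exceeding $\min\{B^2,N\}$. Put $m=\min\{N,\lfloor B/\sqrt r\rfloor\}$. Then $m\sqrt r\le B$ and $mr\ge cV$. If $B\ge n^{3/2}$, then $m=r=N$. Set
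\[
L=\sqrt{2\log(1000N)},\qquad\lambda=C_0\epsilon L^3,
\]
where $C_0$ is a large constant, chosen before $c_0$. Note that $\phi(L)=\Theta(1/N)$. Taking $c_0$ small ensures
\begin{equation}\label{eq:small}
mL\lambda\sqrt r\le\frac1{20\log(n/\epsilon)}.
\end{equation}
Split $[N]$ into $r$ equal groups, and let $g(l)$ be the group of $l$. Let $E$, $F_1,\dots,F_N$, $G_1,\dots,G_N$ and $Z=(Z_1,\dots,Z_r)$ be independent standard normal variables. For $v=(v_1,\dots,v_m)$ with $v_a\in\{\pm\lambda\}^r$, define the utilities
\begin{align*}
\text{anchor }a\in[m]:&\quad b_a+\langle v_a,Z\rangle,&&b_a=a/(mL),\\
\text{left item }j\in[N]:&\quad F_j+LE-L,\\
\text{right item }l\in[N]:&\quad\Lambda W_l,&&W_l=G_l+Z_{g(l)}/L-LE-L.
\end{align*}
The remaining items have constant utilities $-\Lambda^2,-2\Lambda^2,\dots$. We choose $\Lambda$ last, as large as needed. In the limit $\Lambda\to\infty$, the constant items come last in a fixed order, and we ignore them. In this limit a right item precedes all anchors and left items if $W_l>0$, and follows them otherwise.

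By \eqref{eq:small}, the anchor utilities increase with $a$ except with probability at most
\[
\beta:=m\exp\big(-1/(8m^2L^2\lambda^2r)\big)\le(\epsilon/n)^{20}.
\]

\subsection{Technical Lemma for Theorem \ref{thm:lb}}

Fix an anchor $a$. To interpolate between sign vectors, take $u\in[-\lambda,\lambda]^r$ and one more independent standard normal $Z_0$. Define
\[
\xi=\langle u,Z\rangle+\sqrt{r\lambda^2-|u|^2}\,Z_0,\qquad U_j=F_j+LE-L-b_a-\xi.
\]
We have $\Var\xi=r\lambda^2\le L^{-2}$ and $0<b_a\le1/L$. When $u=v_a$, left item $j$ beats $a$ exactly if $U_j>0$. The Gaussian vector $(U,W)$ is non-degenerate, and its law depends on $u$ only through
\begin{equation}\label{eq:cov}
\Cov(U_j,W_l)=-L^2-u_{g(l)}/L.
\end{equation}
For nonempty $J,K\subseteq[N]$, put
\[
\pi_{a,J,K}(u)=\Pr(U_j<0\ \forall j\in J,\ \ W_l<0\ \forall l\in K).
\]
At $u=v_a$ this is the limiting probability that $a$ beats the left items $J$ and the right items $K$. Let $K_g$ be the part of $K$ in group $g$.

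\begin{lem}\label{lem:sens}
For all such $a,u,J,K$ and every group $g$:
\begin{itemize}
\item[(a)] $\displaystyle\frac{c|J||K_g|}{N^2L^3}\le-\frac{\partial\pi_{a,J,K}}{\partial u_g}\le\frac{C|J||K_g|}{N^2L^2}$.
\item[(b)] $\pi_{a,J,K}\ge c/L^2$, and $\Pr(U_j>0,\ W_l<0\ \forall l)\ge c$ for every $j$.
\item[(c)] Each sign pattern of a pair $(U_j,W_l)$ has probability at least $c/(N^2L^4)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) By \eqref{eq:pl} and \eqref{eq:cov}, the negative of the derivative is $L^{-1}\sum_{j\in J,\,l\in K_g}\psi_{jl}$. Here $\psi_{jl}$ is the density of $(U_j,W_l)$ at $(0,0)$, times the conditional probability that the other constraints hold. It suffices to prove
\[
c/(N^2L^2)\le\psi_{jl}\le C/(N^2L).
\]
The sum $U_j+W_l$ has mean at most $-2L$ and variance in $[2,2+4/L^2]$. Its density at $0$ is thus at most $C\exp(-L^2/(1+2/L^2))\le C/N^2$. The sum does not involve $E$, so given the sum, $W_l$ has variance at least $L^2$. This proves the upper bound.

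For the lower bound, condition on all variables except $F_j$ and $G_l$. These two appear in no other constraint, so
\[
\psi_{jl}=\E\big[\phi(f^*)\phi(g^*)\,\mathbf 1\{\text{the other constraints hold}\}\big],
\]
where $f^*=L-LE+b_a+\xi$ and $g^*=L+LE-Z_g/L$. Consider the event
\begin{gather*}
|E|\le L^{-2},\qquad|\xi|\le3/L,\qquad|Z_g|\le3,\\
F_{j'}<L-5/L\quad(j'\ne j),\qquad G_{l'}+Z_{g(l')}/L<L-5/L\quad(l'\ne l).
\end{gather*}
On this event the other constraints hold, and $f^*,g^*\in[L-5/L,L+5/L]$. Hence $\phi(f^*)\phi(g^*)\ge c/N^2$.

Each condition in the second line fails with probability at most $\frac12e^{-(L^2-11)/2}<1/(8N)$. The conditions on $\xi$ and $Z_g$ each fail with probability below $0.003$. So the conditions not involving $E$ hold together with probability at least $1/2$. They are independent of $E$, and the event has probability at least $c/L^2$.

(b) Impose the second line for all $j'$ and $l'$. The event still has probability at least $c/L^2$, and it makes all coordinates of $(U,W)$ negative. If we then replace $|E|\le L^{-2}$ by $E\ge2$, and the conditions on $F$ by $F_j\ge0$, we get an event of constant probability on which $U_j>0$ and all $W_l<0$.

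(c) Part (b) covers the patterns $(-,-)$ and $(+,-)$. For the other two, require $|\xi|\le3/L$ and $|Z_{g(l)}|\le3$. Then $E\le-2$, $F_j\le0$ and $G_l\ge0$ give $(-,+)$, with constant probability. The conditions $|E|\le L^{-2}$ and $F_j,G_l>L+5/L$ give $(+,+)$, with probability at least $cL^{-2}(NL)^{-2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lb}}

Consider an $(\epsilon,1/3)$-PAC learner that makes $T$ plays. We may assume $T\le n^6/\epsilon^2$.

{\bf The learner recovers most signs.} Suppose $u,u'\in\{\pm\lambda\}^r$ differ in at least $r/8$ coordinates. After exchanging them if necessary, at least $r/16$ groups have $u_g=\lambda$ and $u'_g=-\lambda$. Let $K$ be the union of these groups. The other coordinates do not affect $\pi_{a,[N],K}$, so Lem.~\ref{lem:sens}(a) gives
\[
\pi_{a,[N],K}(u')-\pi_{a,[N],K}(u)\ge\frac r{16}\cdot2\lambda\cdot\frac{cN(N/r)}{N^2L^3}\ge3\epsilon
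\]
for large $C_0$.

For each $a$, choose a sign vector $\hat v_a$ such that, for all nonempty $K$, the value $\pi_{a,[N],K}(\hat v_a)$ is within $5\epsilon/4$ of the learner's corresponding prediction. Choose arbitrarily if there is none. When the learner succeeds and $\Lambda$ is large, $v_a$ qualifies. Then $\hat v_a$ and $v_a$ differ in fewer than $r/8$ coordinates.

{\bf Idealized feedback.} Replace each response by its limit as $\Lambda\to\infty$, after deleting from the subset every anchor but the one of largest index. For large $\Lambda$, this changes the law of the transcript by at most $2T\beta<0.01$ in total variation. Under idealized feedback, the expected fraction of wrong signs is therefore at most $1/8+1/3+0.01<0.47$.

{\bf Information in one play.} Write $v^e$ for $v$ with the sign $e=(a,g)$ flipped. Let $I$ be the maximum, over $v$ and playable subsets, of the sum over $e$ of the KL divergences between the idealized responses under $v$ and $v^e$.

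If a subset has no anchor, its response law does not depend on $v$. The same holds if it has no right item, since $|v_a|$ is fixed. It also holds if it has no left item, since the response is then a function of $W$.

So let the subset have top anchor $a$, and nonempty sets $J$ and $K$ of left and right items. The win probabilities of the right items do not depend on $v$. The anchor wins with probability $\pi_{a,J,K}(v_a)$. The left items share the remainder equally. We bound KL by $\chi^2$ and apply Lem.~\ref{lem:sens}(a),(b). The divergence for the sign $(a,g)$ is at most
\[
CL^2\Big(\frac{\lambda|J||K_g|}{N^2L^2}\Big)^2\le\frac{C\epsilon^2L^4|J|^2|K_g|^2}{N^4},
\]
and it is zero for the other anchors. Since $|J|\le k$ and $\sum_g|K_g|^2\le k\min\{k,N/r\}$,
\begin{equation}\label{eq:info}
I\le C\epsilon^2L^4k^3\min\{k,N/r\}/N^4.
\end{equation}

{\bf Averaging over signs.} We finish with Assouad's argument. Let $\mathbf P_v$ be the law of the idealized transcript. The probabilities of a wrong sign $e$ under $\mathbf P_v$ and $\mathbf P_{v^e}$ sum to at least $1-\|\mathbf P_v-\mathbf P_{v^e}\|_{\rm TV}$. So the average of this distance over $v$ and $e$ is at least $0.06$. By Pinsker's and Jensen's inequalities, the average KL divergence is at least $2(0.06)^2$. The chain rule gives $\sum_e{\rm KL}(\mathbf P_v,\mathbf P_{v^e})\le TI$ for every $v$. Therefore
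\begin{equation}\label{eq:ass}
T\ge cmr/I.
\end{equation}
Combining \eqref{eq:info} and \eqref{eq:ass} with $mr\ge cV$ proves the first bound. Taking $m=r=N$ proves the second. \qed

\section{Proofs for Section \ref{sec:rank}}\label{app:rank}

\subsection{Proof of Lemma \ref{lem:chi}}

Let $\chi_{jl}^2$ be the contribution of the four cells of $j,l$ to $D^2$. Cauchy--Schwarz over two cells gives $|p_j-p'_j|\le2\chi_{jl}$ for every $l\ne j$. Hence $\sum_j|p_j-p'_j|^2\le8D^2/(n-2)$, and
\begin{equation}\label{eq:marg}
\sum_j|p_j-p'_j|\le4D.
\end{equation}
By \eqref{eq:thr}, it remains to bound the integral in \eqref{eq:path}. In this subsection, set
\[
L=\sqrt{2\log(Cn^2/\zeta)}\ge2,\qquad b_j=\min\{|z_j-z'_j|,1/L\}.
\]

{\bf Geometry of a pair.} Fix $t\in(0,1)$ and put $\tau=\min\{t,1-t\}$. Under $R_t$, write $Z_j=\langle u_j,g\rangle$ for $j\in A$, where $g$ is standard Gaussian and the $u_j$ are linearly independent unit vectors.

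For a pair $j,l$, put $\rho_t=(R_t)_{jl}=\cos\alpha$ with $\alpha\in(0,\pi)$, and let $s=\sin\alpha$ and $\Delta=\rho_1-\rho_0$. Let $x$ be the point in the span of $u_j,u_l$ with $\langle u_j,x\rangle=z_j$ and $\langle u_l,x\rangle=z_l$. The four cells are cones with apex $x$ in this plane. We have
\begin{equation}\label{eq:x}
|x|^2=\frac{(z_j+z_l)^2}{2(1+\rho_t)}+\frac{(z_j-z_l)^2}{2(1-\rho_t)},\qquad h:=\frac{e^{-|x|^2/2}}{2\pi},\qquad v_{jl}(t)=\frac{h|\Delta|}s.
\end{equation}
We add the subscripts $jl$ to these quantities when summing over pairs. Since $\rho_t\pm\tau\Delta\in(-1,1)$, we have $\tau|\Delta|\le1-|\rho_t|\le s^2$. Consequently
\begin{equation}\label{eq:crude}
v_{jl}(t)\le hs/\tau,\qquad v_{jl}(t)\le h\sqrt{2/\tau}.
\end{equation}
Call the pair \emph{near} at time $t$ if $|x|\le L$. By the second bound in \eqref{eq:crude}, the pairs that are not near and the times with $\tau<e^{-L^2}$ contribute at most $Cn^2e^{-L^2/2}$ to \eqref{eq:path}. This is at most $\zeta$ if the constant in $L$ is large.

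\begin{cl}\label{cl:cones}
At each time, with sums over near pairs,
\[
\sum q_{jl}h_{jl}\alpha_{jl}\le CL^2,\qquad\sum q_{jl}h_{jl}(b_j+b_l)\le CLD.
\]
\end{cl}
\begin{proof}
Let $P=\{g:\langle u_a,g\rangle\le z_a\ \forall a\in A\}$, and let $F_{jl}\subseteq P$ be the set where exactly $j$ and $l$ are tight. For any point of $F_{jl}+\mathrm{cone}(u_j,u_l)$, the nearest point of $P$ lies in $F_{jl}$. These sets are therefore disjoint. The Gaussian measure of such a set is $q_{jl}$ times the planar Gaussian measure of $x+\mathrm{cone}(u_j,u_l)$. For a near pair, polar coordinates at $x$ show that the latter is at least
\[
h\alpha\int_0^{1/L}ye^{-Ly-y^2/2}\,dy\ge ch\alpha/L^2.
\]
This proves the first bound.

For the second, fix $j$ and condition on $Z_j=z_j$. Constraint $l$ now has standardized threshold $y_l=(z_l-\rho_tz_j)/s$, and $|x|^2=z_j^2+y_l^2$. Thus $h_{jl}=\phi(z_j)\phi(y_l)$. The same disjointness, applied to the facets of the conditional polyhedron and their outer normal rays, gives $\sum_lq_{jl}(1-\Phi(y_l))\le1$. For $|y|\le L$ we have $1-\Phi(y)\ge c\phi(y)/L$. So the near pairs containing $j$ satisfy
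\[
\sum_lq_{jl}h_{jl}\le CL\phi(z_j).
\]
If there is such a pair, then $|z_j|\le L$, and hence $\phi(z_j)b_j\le C|p_j-p'_j|$. Multiply by $b_j$, sum over $j$, and use \eqref{eq:marg}.
\end{proof}

\begin{cl}\label{cl:pair}
For a near pair, with $\chi=\chi_{jl}$,
\[
v_{jl}(t)\le\frac{CL^2}\tau\Big(\chi\sqrt{Lh\alpha+n^{-2}}+\chi^2+h(b_j+b_l)\Big).
\]
\end{cl}
\begin{proof}
If $b_j+b_l\ge s/L$, the first bound in \eqref{eq:crude} suffices. So assume $b_j+b_l<s/L$. Then $b_j=|z_j-z'_j|$ and $b_l=|z_l-z'_l|$.

\emph{Choosing a small cell.} We find a cell of opening at most $\pi L\alpha$ all of whose unit directions $\omega$ satisfy $\langle x,\omega\rangle\ge-1$. Two opposite cells have opening $\alpha$, and one of them contains a direction with $\langle x,\omega\rangle\ge0$. If $\alpha\le1/L$, this cell works. Otherwise, choose on each of the two boundary lines a direction with $\langle x,\omega\rangle\ge0$, and take the cell that they span.

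Let $G(y,\rho)$ be the probability of the chosen sign pattern with thresholds $y$ and correlation $\rho$. Polar coordinates give
\begin{equation}\label{eq:cell}
G(z,\rho_t)\le\pi L\alpha h\int_0^\infty ye^{y-y^2/2}\,dy\le CLh\alpha.
\end{equation}
Now decompose $G(z',\rho_1)-G(z,\rho_0)=A_1+A_2+A_3$, where
\[
A_1=G(z,\rho_t)-G(z,\rho_0),\quad A_2=G(z',\rho_t)-G(z,\rho_t),\quad A_3=G(z',\rho_1)-G(z',\rho_t).
\]

\emph{Moving the thresholds.} Passing from $z$ to $z'$ translates the cell by a vector of length at most $(b_j+b_l)/s\le1/L$. Along the way its apex $x'$ satisfies $|x'|^2\ge|x|^2-2$, and $\langle x',\omega\rangle\ge-2$ for all its directions. The derivative of $G$ in one threshold is, up to sign, the integral of the planar Gaussian density along a boundary ray. This is at most $eh\int_0^\infty e^{2y-y^2/2}\,dy\le Ch$. Hence
\begin{equation}\label{eq:a2}
|A_2|\le Ch(b_j+b_l)\le Ch\alpha.
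\end{equation}

\emph{Using monotonicity.} By \eqref{eq:pl}, $\partial G/\partial\rho=\pm\phi_2$, with a sign that depends only on the pattern. So $A_1$ and $A_3$ have the same sign. With $d=|G(z',\rho_1)-G(z,\rho_0)|$, this gives $|A_1|\le d+|A_2|$.

If $A_1\ge0$, then $G(z,\rho_0)\le G(z,\rho_t)$. Otherwise $G(z',\rho_1)\le G(z',\rho_t)$. In both cases, \eqref{eq:cell} and \eqref{eq:a2} give $G(z,\rho_0)\le CLh\alpha+d$. By the definition of $\chi$, we get $d^2\le\chi^2(CLh\alpha+d+n^{-2})$. Solving for $d$ yields
\begin{equation}\label{eq:a1}
|A_1|\le\chi\sqrt{CLh\alpha+n^{-2}}+\chi^2+Ch(b_j+b_l).
\end{equation}

\emph{From $A_1$ to the derivative.} For $t'\in[t-\tau/L^2,t]$, both ratios $(1\pm\rho_{t'})/(1\pm\rho_t)$ lie in $[1-L^{-2},1+L^{-2}]$. By \eqref{eq:x} and $|x|\le L$, it follows that $\phi_2(z_j,z_l;\rho_{t'})\ge c\,\phi_2(z_j,z_l;\rho_t)$. Therefore
\[
|A_1|=\int_0^tv_{jl}(t')\,dt'\ge c\,v_{jl}(t)\,\tau/L^2.
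\]
Together with \eqref{eq:a1}, this proves the claim.
\end{proof}

We multiply Claim~\ref{cl:pair} by $q_{jl}\le1$ and sum over the near pairs. By Cauchy--Schwarz and Claim~\ref{cl:cones},
\[
\sum q_{jl}v_{jl}\le\frac{CL^2}\tau\Big(D\sqrt{CL^3+1}+D^2+LD\Big)\le\frac{CL^4}\tau(D+D^2).
\]
The integral of $1/\tau$ over the times with $\tau\ge e^{-L^2}$ is at most $2L^2$. So \eqref{eq:path} is at most $CL^6(D+D^2)+\zeta$. Adding \eqref{eq:marg} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:rank}(ii)}

We return to the instances and notation of Appendix~\ref{app:lb}, and let $\Lambda\to\infty$. Consider a subset of at most three items that does not consist of one anchor, one left item and one right item.

If it has no anchor, the law of its ranking does not depend on $v$. If it has no left item, its ranking is a function of $W$ whenever the anchors are in order. If it has one anchor and no right item, the law depends only on $|v_a|$, which is fixed. The remaining case is two anchors and a left item. When the anchors are in order, the position of the left item determines the ranking. So the law is determined, within $O(\beta)$, by the two duel probabilities of the left item, and these do not depend on $v$.

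In all these cases we idealize the response by a law that is independent of $v$. For a triple of anchor $a$, left item $j$ and right item $l$, we use the limiting law. For large $\Lambda$, these changes move the law of the transcript by $O(T\beta)<0.01$, so \eqref{eq:ass} holds as before.

The limiting ranking of $\{a,j,l\}$ is a function of the signs of $(U_j,W_l)$. By \eqref{eq:cov}, only the sign $(a,g(l))$ affects its law. Flipping this sign preserves both marginals. By Lem.~\ref{lem:sens}(a), it therefore changes the probability of each pattern by at most $C\lambda/(N^2L^2)$. With Lem.~\ref{lem:sens}(c),
\[
I\le CN^2L^4\Big(\frac\lambda{N^2L^2}\Big)^2\le\frac{C\epsilon^2L^6}{N^2}.
\]
Now \eqref{eq:ass} gives $T\ge cVn^2/(\epsilon^2\log^3n)$. \qed

\end{document}
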